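# Fixed point algorithms and constrained gradient flows: a product formula and an averaging theorem in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

MSC 2020 Classifications: Primary 47H20, 47H09; Secondary 47J25, 34C29, 65K05.

Keywords and phrases: Set-valued operators, Proximal point algorithm, Product formula, Gradient flow, Averaging, Fixed points.

**Abstract** Let $K$ be a nonempty closed convex subset of a real Hilbert space, and let $F:K\to(-\infty,+\infty]$ be a proper lower semicontinuous convex function with resolvent $J_\lambda^F$. Let $T:K\to K$ be a nonexpansive or nonspreading mapping with a fixed point in $\operatorname{dom}F$. We prove that
$$\lim_{n\to\infty}\big(T\circ J^F_{t/n}\big)^n x=S(t)x\quad\text{in norm, for } x\in\overline{Fix(T)\cap\operatorname{dom}F},\tag{0.1}$$
where $S$ is the gradient flow of $F$ constrained to $Fix(T)$. No compactness, constraint qualification or common point of $Fix(T)$ and $\operatorname{argmin}F$ is required. A corresponding theorem holds for Sow's relaxed viscosity algorithm with a set-valued quasi-nonexpansive $T$, provided $I-T$ is demiclosed at $0$ and $Tp=\{p\}$ at fixed points. For nonexpansive single-valued $T$ we also treat arbitrary starting points $x$. If $F$ is finite and continuous and $\{T^nx\}$ is relatively compact, the products are asymptotic to $T^n u(t)$, where $u$ is a gradient curve of the mean of $F$ along the almost periodic orbits of $T$. If $\{T^nx\}$ is not relatively compact, every formula of this form fails for some quadratic $F$.

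## 1 Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. We write $CB(K)$ for the family of nonempty closed bounded subsets of $K$, and $D$ for the Pompeiu–Hausdorff metric. For $T:K\to CB(K)$, put $Fix(T)=\{p:p\in Tp\}$. The mapping $T$ is *quasi-nonexpansive* if $Fix(T)\ne\emptyset$ and $D(Tx,Tp)\le\|x-p\|$ for $x\in K$ and $p\in Fix(T)$. A single-valued $T$ is *nonexpansive* if it is $1$-Lipschitz, and *nonspreading* [14] if
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|x-Ty\|^2,\qquad x,y\in K.$$
Mappings of either kind are quasi-nonexpansive once they have a fixed point. Nonspreading mappings may be discontinuous.

Let $F:K\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, extended by $+\infty$ outside $K$. Its resolvent is
$$J_\lambda x=J^F_\lambda x=\operatorname{argmin}_{v\in K}\Big[F(v)+\frac1{2\lambda}\|v-x\|^2\Big].$$
To minimize $F$ and find a fixed point of $T$ at the same time, Sow [20] combined the composition $T\circ J_\lambda$ with the viscosity method of Moudafi [17]. His result may be stated as follows.

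**Theorem 1.1** (Sow [20]). *Let $T:K\to CB(K)$ be quasi-nonexpansive, with $Tp=\{p\}$ on $Fix(T)$ and $I-T\circ J_\lambda$ demiclosed at $0$. Assume $Fix(T)\cap\operatorname{argmin}F\neq\emptyset$. Let $f:K\to K$ be a contraction, and let $\alpha_n,\theta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\theta_n(1-\theta_n)>0$. Then every sequence with*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\theta_nx_n+(1-\theta_n)v_n\big),\qquad v_n\in T(J_\lambda x_n),\tag{1.1}$$
*converges strongly to a point of $Fix(T)\cap\operatorname{argmin}F$.*

The hypothesis printed in [20] is $Fix(T\circ J_\lambda)\ne\emptyset$. It has to be strengthened as above, as $K=\mathbb R$, $T\equiv0$, $F(x)=(x-1)^2$ shows. The stronger hypothesis says that the constraint $x\in Fix(T)$ does not raise the minimum of $F$. This excludes most constrained problems, and leaves two questions.

**Q1**: What dynamics does $T\circ J_\lambda$ generate for small $\lambda$ when $F$ and $T$ pull in different directions?

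**Q2**: What happens when the starting point is not a fixed point, so that $T$ may keep the iterates oscillating forever?

Two lines of earlier work bear on these questions.

**Product formulas.** The closest result to Q1 is the following.

**Theorem 1.2** (Kato and Masuda [13]). *Let $F_1,\dots,F_m$ be lower semicontinuous convex functions from $H$ to $(-\infty,+\infty]$ whose sum is proper, and let $x$ lie in the closure of the domain of the sum. Then $(J^{F_m}_{t/n}\cdots J^{F_1}_{t/n})^nx$ converges strongly to the value at time $t$ of the gradient curve of $\sum F_i$ starting at $x$.*

This answers Q1 when $T$ is a metric projection. Extensions to metric spaces [10, 18] also require each factor to come from a functional. A general nonexpansive $T$ has no potential and need not move points towards $Fix(T)$ at all. For nonexpansive factors, the theorem of Brezis and Pazy [6] reduces product formulas to a question about resolvents, but it does not apply to discontinuous or set-valued factors. The long-time behavior of related two-scale methods is studied in [1, 4, 9].

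**Zeno dynamics.** Products of a fixed linear contraction with short steps of a linear semigroup describe the quantum Zeno effect. In finite dimensions, Burgarth et al. [7] answered the analogue of Q2 by averaging over the peripheral spectrum. Infinite-dimensional versions [3, 16] use assumptions such as a spectral gap or a bounded generator. Some restriction is unavoidable, since the formula can fail for an orthogonal projection and a contraction semigroup [15].

We answer Q1 in Theorem 3.2 and Corollary 3.3, assuming that $Fix(T)$ meets $\operatorname{dom}F$. The theorem covers all nonexpansive and nonspreading mappings. It also covers (1.1) for set-valued quasi-nonexpansive mappings with $Tp=\{p\}$ on $Fix(T)$ and $I-T$ demiclosed at $0$. It contains Theorem 1.2 (see Section 4).

For nonexpansive $T$ we answer Q2 in Theorems 3.6 and 3.7. The first is a nonlinear averaging formula. The second shows that such a formula holds at $x$ for all continuous convex $F$ exactly when the orbit of $x$ is relatively compact. In finite dimensions this describes the limit for every nonexpansive $T$ with a fixed point, every continuous convex $F$ and every starting point. To our knowledge these results are new.

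## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\iota_C$ for the indicator function of a set $C$.

**Definition 2.1.** The mapping $I-T$ is *demiclosed at $0$* if $z_n\rightharpoonup z$ and $d(z_n,Tz_n)\to0$ imply $z\in Tz$.

If $T$ is quasi-nonexpansive and $Tp=\{p\}$ on $Fix(T)$, then
$$\|v-p\|\le\|z-p\|\qquad(z\in K,\ v\in Tz,\ p\in Fix(T)).\tag{2.1}$$
For a given $z$, the points $p$ satisfying (2.1) for all $v\in Tz$ form a closed convex set. If $z$ belongs to the closed convex hull of $Fix(T)$, we may therefore take $p=z$, which gives $Tz=\{z\}$. Hence $Fix(T)$ is closed and convex.

The next three lemmas are classical; see Brezis [5, Chapters II–IV].

**Lemma 2.2.** *The function $F$ has a continuous affine minorant. The resolvent $J_\lambda$ is nonexpansive, and $J_\lambda y\to y$ as $\lambda\to0$ for $y\in\overline{\operatorname{dom}F}$. For $x\in H$ and $p\in\operatorname{dom}F$,*
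$$\|J_\lambda x-p\|^2\le\|x-p\|^2-\|x-J_\lambda x\|^2-2\lambda\big(F(J_\lambda x)-F(p)\big).\tag{2.2}$$

**Lemma 2.3.** *Let $\Phi$ be proper, lower semicontinuous and convex, and let $B:H\to H$ be monotone and Lipschitz. Then $\mathcal M=\partial\Phi+B$ is maximal monotone. It generates a nonexpansive semigroup*
$$S(t)=\lim_n\big(I+\tfrac tn\mathcal M\big)^{-n}$$
*on $\overline{\operatorname{dom}\partial\Phi}=\overline{\operatorname{dom}\Phi}$. If $a\in\operatorname{dom}\partial\Phi$, then $u=S(\cdot)a$ is Lipschitz, and its right derivative satisfies $-u'(t)\in\mathcal Mu(t)$ for every $t\ge0$. If $B$ is $\omega$-strongly monotone with $\omega>0$, then $\mathcal M$ has a unique zero $x^*$, and $\|S(t)a-x^*\|\le e^{-\omega t}\|a-x^*\|$.*

**Lemma 2.4.** *On any finite measure space, $y\mapsto\int F(y)$ is proper, convex and weakly lower semicontinuous on the Bochner space $L^2$. Its resolvent is obtained by applying $J_\lambda$ pointwise.*

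Let $G$ be the Bohr compactification of $\mathbb Z$, with Haar probability measure $m$ (see [19]). It is a compact abelian group in which $\{0,1,2,\dots\}$ is dense. Every homomorphism from $\mathbb Z$ into a compact group extends continuously to $G$.

**Definition 2.5.** Let $T:K\to K$ be nonexpansive. A point $a\in K$ is *almost periodic* if $n\mapsto T^na$, $n\ge0$, extends to a continuous map $\hat a:G\to K$. The set of these points is denoted by $\mathcal A$. The *mean* of $F$ is
$$\bar F(a)=\int_GF(\hat a(g))\,dm(g)\quad(a\in\mathcal A),\qquad \bar F=+\infty\ \text{ outside }\mathcal A.$$

By density, $\hat a(g+1)=T\hat a(g)$. Also $Fix(T)\subset\mathcal A$, and $\bar F=F$ on $Fix(T)$. If $F$ is finite and continuous on $K$, then $\operatorname{dom}\bar F=\mathcal A$, and Weyl's equidistribution theorem gives
$$\bar F(a)=\lim_{N\to\infty}\frac1N\sum_{k<N}F(T^ka).$$

The following lemma is essentially due to Dafermos and Slemrod [11].

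**Lemma 2.6.** *Let $T:K\to K$ be nonexpansive.*

(i) *For $a,c\in\mathcal A$ and $g\in G$ we have $\|\hat a(g)-\hat c(g)\|=\|a-c\|$. The set $\mathcal A$ is closed.*

(ii) *If $\{T^nx\}$ is relatively compact, there is a unique $\pi x\in\mathcal A$ with $\|T^nx-T^n\pi x\|\to0$. The orbit of $\pi x$ lies in the closure of the orbit of $x$.*

*Proof.* (i) The continuous function $\phi(g)=\|\hat a(g)-\hat c(g)\|$ satisfies $\phi(g+1)\le\phi(g)$. Both sides have the same integral, so they are equal, and $\phi$ is constant by density. If $a_j\in\mathcal A$ and $a_j\to a$, then $\hat a_j$ converges uniformly, and its limit extends the orbit of $a$.

(ii) The set $\Omega$ of cluster points of the orbit is compact, and $T(\Omega)=\Omega$. A nonexpansive surjection of a compact metric space is an isometry, and the isometry group of $\Omega$ is compact. Hence $\Omega\subset\mathcal A$.

Choose $n_j\to\infty$ such that $T^{n_j}x\to y\in\Omega$ and $a_j=(T|_\Omega)^{-n_j}y\to a\in\Omega$. Then
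$$\|T^{n_j}x-T^{n_j}a\|\le\|T^{n_j}x-y\|+\|a_j-a\|\to0.$$
Since $\|T^nx-T^na\|$ is nonincreasing, we may take $\pi x=a$. Uniqueness follows from (i). □

## 3 Main Results

We first study (1.1) with a small proximal parameter. Fix $\mu\ge0$ and a $b$-Lipschitz mapping $f:K\to K$ with $0\le b\le1$.

**Algorithm 3.1.** **Step 0.** Choose $x_0\in K$, $\theta_n\in[0,1)$ and $\lambda_n>0$. Put
$$h_n=(1-\theta_n)\lambda_n,\qquad\alpha_n=\mu h_n,\qquad t_n=\sum_{k<n}h_k,$$
and require $\alpha_n\le1$ and $t_n\to\infty$.

**Step 1.** For $n=0,1,\dots$, compute
$$\begin{cases}z_n=J_{\lambda_n}x_n,\quad v_n\in Tz_n,\\ y_n=\theta_nx_n+(1-\theta_n)v_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{3.1}$$

A choice of the starting point, parameters and selections $v_n$ is called a *run*. Its *mesh* is $|h|=\sup_nh_n$. We work under one of two hypotheses.

**(H1)** $T:K\to CB(K)$ is quasi-nonexpansive, $Tp=\{p\}$ on $Fix(T)$, and $I-T$ is demiclosed at $0$. For a fixed $\sigma>0$, all runs satisfy $\sigma\le\theta_n\le1-\sigma$.

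**(H2)** $T:K\to K$ is nonexpansive or nonspreading. In each run $\theta_n=0$ and $\lambda_n$ is constant. Here we put $\sigma=1$.

Put $C=Fix(T)$, $\Phi=F+\iota_C$ and $\omega=\mu(1-b^2)/2$. When $\Phi$ is proper, Lemma 2.3 with $B=\mu(I-f\circ P_K)$ gives the semigroup $S(t)$ of
$$u'(t)+\partial\Phi(u(t))\ni\mu\big(f(u(t))-u(t)\big).\tag{3.2}$$
This $B$ is strongly monotone with constant $\mu(1-b)\ge\omega$. For $\mu=0$, (3.2) is the gradient flow of $F$ constrained to $C$. We never assume that $\partial\Phi=\partial F+\partial\iota_C$.

**Theorem 3.2.** *Assume (H1) or (H2), and $C\cap\operatorname{dom}F\ne\emptyset$. Let $a\in\overline{C\cap\operatorname{dom}F}$ and $R,\tau,\varepsilon>0$. There is $\delta>0$ such that every run with $|h|\le\delta$ and $\|x_0-a\|\le R$ satisfies*
$$\|x_n-S(t_n)a\|\le e^{-\omega t_n}\|x_0-a\|+\varepsilon\qquad\text{whenever }t_n\le\tau.\tag{3.3}$$
*If $\omega>0$, the same holds with $\tau=\infty$.*

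*Proof.* We consider only runs with $|h|\le1$ and $\mu|h|\le1/2$. The constants $M,M_1,\dots$ and those in $O(\cdot)$ do not depend on the run.

**Step 1. A one-step inequality.** Put
$$r_n^2=(1-\theta_n)\|x_n-z_n\|^2+\theta_n(1-\theta_n)\|x_n-v_n\|^2.$$
Let $p\in\operatorname{dom}\Phi$. The identity for the squared norm of a convex combination, together with (2.1) and (2.2), gives
$$\|y_n-p\|^2\le\|x_n-p\|^2-r_n^2-2h_n\big(F(z_n)-F(p)\big).$$
Next, write
$$x_{n+1}-p=\big[(1-\alpha_n)(y_n-p)+\alpha_n(f(x_n)-f(p))\big]+\alpha_n(f(p)-p).$$
Using $\|c+c'\|^2\le\|c\|^2+2\langle c',c+c'\rangle$ and convexity of the squared norm, we obtain
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&(1-2\omega h_n)\|x_n-p\|^2-(1-\alpha_n)\Big[r_n^2+2h_n\big(F(z_n)-F(p)\big)\Big]\\&+2\mu h_n\langle f(p)-p,x_{n+1}-p\rangle.\end{aligned}\tag{3.4}$$

**Step 2. Bounds.** Fix $p\in\operatorname{dom}\Phi$ and put $d_n=\|x_n-p\|$. The affine minorant gives $F(z)-F(p)\ge-M(1+\|z-p\|)$ for all $z$. Also
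$$2Mh_n\|x_n-z_n\|\le\tfrac12r_n^2+2M^2h_n^2/\sigma.$$
Thus (3.4) yields
$$d_{n+1}^2+\tfrac14r_n^2\le(1-2\omega h_n)d_n^2+M_1h_n(1+d_n+d_{n+1}).\tag{3.5}$$
For $M_1|h|\le1$, the discrete Gronwall inequality bounds $d_n$ uniformly for $t_n\le\tau+2$. Summing (3.5) then gives
$$\sum_{t_n\le\tau+1}r_n^2\le M_2.\tag{3.6}$$
Hence $z_n$, $v_n$, $y_n$ and $f(x_n)$ are also uniformly bounded for $t_n\le\tau+1$, and $x_{n+1}-y_n=O(h_n)$.

If $\omega>0$, Young's inequality turns (3.5) into
$$\big(1-\tfrac12\omega h_n\big)d_{n+1}^2\le\big(1-\tfrac32\omega h_n\big)d_n^2+M_3h_n.$$
By induction,
$$d_n^2\le\max\{d_0^2,M_3/\omega\}\quad\text{for all }n.\tag{3.7}$$

**Step 3. Comparison with the flow.** The set $\operatorname{dom}\partial\Phi$ is dense in $\overline{\operatorname{dom}\Phi}$, and $S(t)$ is nonexpansive. So we may assume $a\in\operatorname{dom}\partial\Phi$. Let $u=S(\cdot)a$ and
$$\xi(t)=\mu\big(f(u(t))-u(t)\big)-u'(t)\in\partial\Phi(u(t)).$$
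On $[0,\tau+1]$ the curve $u$ is Lipschitz and $\xi$ is bounded. The subgradient inequality then shows that $F\circ u=\Phi\circ u$ is Lipschitz there.

Put $u_n=u(t_n)$, $E_n=\|x_n-u_n\|^2$ and $z_n'=(1-\alpha_n)z_n+\alpha_nu_n$. By convexity,
$$F(z'_n)-F(u_n)\le(1-\alpha_n)\big(F(z_n)-F(u_n)\big).$$
Moreover,
$$E_{n+1}=\|x_{n+1}-u_n\|^2-2\int_{t_n}^{t_{n+1}}\langle u'(t),x_{n+1}-u_n\rangle\,dt+O(h_n^2).$$
Apply (3.4) with $p=u_n$. Replacing $u_n$ by $u(t)$ under the integrals costs $O(h_n^2)$, so
$$E_{n+1}\le(1-2\omega h_n)E_n-2\int_{t_n}^{t_{n+1}}\Delta(t)\,dt+O(h_n^2),$$
where, for $t_n\le t<t_{n+1}$,
$$\Delta(t)=F(z'_n)-F(u(t))-\langle\xi(t),x_{n+1}-u(t)\rangle.$$
By Step 2 and the affine minorant, $\Delta\ge-M_4$. Multiply by $e^{2\omega t_{n+1}}$ and sum. The lower bound on $\Delta$ lets us replace this weight by $e^{2\omega t}$ under the integral, which gives
$$e^{2\omega t_n}E_n\le E_0-2\int_0^{t_n}e^{2\omega t}\Delta(t)\,dt+O(|h|),\qquad t_n\le\tau.\tag{3.8}$$

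**Step 4. Weak limits take values in $C$.** Suppose that the first assertion fails. Choose a sequence of runs with $|h|\to0$ and $\|x_0-a\|\le R$, each violating (3.3). Limits in Steps 4 and 5 are taken along this sequence.

Let $X,X^+,Z,Z',V$ be the step functions equal to $x_n,x_{n+1},z_n,z'_n,v_n$ on $[t_n,t_{n+1})$. After passing to a subsequence, $X\rightharpoonup w$ in $L^2(0,\tau;H)$. By (3.6), $\sum_{t_n\le\tau} h_nr_n^2\to0$. Hence $Z-X\to0$ and $Z'-X\to0$ in $L^2$.

Let $w_I\in K$ be the average of $w$ over a nondegenerate interval $I\subset[0,\tau]$. We claim that $X^+\rightharpoonup w$ and $w_I\in C$.

**Case 1.** Assume (H1). Then $r_n$ also controls $\|x_n-v_n\|$. Thus $V-X\to0$ and $X^+-X\to0$ in $L^2$.

Let $\{z:\langle e,z\rangle\le c\}$ be a half-space containing $C$, and let $\eta>0$. By demiclosedness and weak compactness of balls, there is $\eta'>0$ with the following property: every $z\in K$ within the bound of Step 2 that satisfies $d(z,Tz)\le\eta'$ also satisfies $\langle e,z\rangle\le c+\eta$.

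Now $d(Z,TZ)\le\|Z-V\|$, and $\|Z-V\|\to0$ in measure. Since $Z$ is bounded, it follows that $\langle e,w_I\rangle\le c+\eta$. So $w_I$ lies in every closed half-space containing $C$, and $w_I\in C$.

**Case 2.** Assume (H2), with step $h$. Then $X^+(t)=X(t+h)$, so $X^+\rightharpoonup w$ by boundedness. Also $V=TZ$, and $V-X^+\to0$ uniformly. Consequently, for each $y\in H$, both $\int_I\|V-y\|^2$ and $\int_I\|Z-y\|^2$ equal $\int_I\|X-y\|^2+o(1)$.

For $y\in K$, integrate over $I$ whichever of the inequalities
$$\|V-Ty\|^2\le\|Z-y\|^2,\qquad 2\|V-Ty\|^2\le\|V-y\|^2+\|Z-Ty\|^2$$
applies to $T$. Either one gives
$$\limsup\int_I\big(\|X-Ty\|^2-\|X-y\|^2\big)\,dt\le0.$$
The integrand is affine in $X$, so $\|w_I-Ty\|\le\|w_I-y\|$. Taking $y=w_I$ yields $Tw_I=w_I$. This last device comes from nonlinear ergodic theory; see Takahashi [21].

The claim is proved. Since $C$ is closed, Lebesgue's differentiation theorem gives $w(t)\in C$ for almost every $t$.

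**Step 5. Finite time.** We have $F(w)=\Phi(w)$ almost everywhere. For each $s\in[0,\tau]$, Lemma 2.4 with the measure $e^{2\omega t}dt$ therefore gives
$$\liminf\int_0^se^{2\omega t}\Delta\,dt\ge\int_0^se^{2\omega t}\Big[\Phi(w)-\Phi(u)-\langle\xi,w-u\rangle\Big]dt\ge0.$$
Apply this at the points of a fine finite grid, and use $\Delta\ge-M_4$ between them. It follows that the integrals on the left are at least $-o(1)$, uniformly in $s$. By (3.8), $e^{2\omega t_n}E_n\le E_0+o(1)$ uniformly for $t_n\le\tau$. This contradicts the choice of the runs.

**Step 6. Infinite time.** Let $\omega>0$, and let $x^*$ be the equilibrium of (3.2). By (3.7), there is $R'$ such that $\|x_n-x^*\|\le R'$ for all $n$ and all runs under consideration. Choose $\tau\ge1$ with
$$e^{-\omega(\tau-1)}\big(R'+\|a-x^*\|\big)\le\varepsilon/2.$$
For $t_n\le\tau$, use the first assertion. For $t_n>\tau$, choose $k$ with $\tau-1<t_n-t_k\le\tau$. Apply the first assertion to the run starting at $x_k$, with $x^*,R',\varepsilon/2$ in place of $a,R,\varepsilon$. For small mesh it gives
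$$\|x_n-x^*\|\le e^{-\omega(\tau-1)}R'+\varepsilon/2.$$
Adding $\|S(t_n)a-x^*\|\le e^{-\omega\tau}\|a-x^*\|$ completes the proof. □

Taking $\mu=0$ and $x_0=a$ under (H2) gives the product formula.

**Corollary 3.3.** *Let $T:K\to K$ be nonexpansive or nonspreading, and let $x\in\overline{Fix(T)\cap\operatorname{dom}F}$. Let $S$ be the gradient flow of $F+\iota_{Fix(T)}$. Then, for every $\tau>0$,*
$$\sup_{0<t\le\tau}\big\|(T\circ J_{t/n})^nx-S(t)x\big\|\to0.$$

The theorem also identifies the limit of the algorithm when there is no common solution.

**Corollary 3.4.** *Assume (H1), $C\cap\operatorname{dom}F\ne\emptyset$, $\mu>0$ and $b<1$. Every run with $\lambda_n\to0$ converges strongly to the unique $x^*\in C\cap\operatorname{dom}F$ satisfying*
$$F(p)-F(x^*)+\mu\langle x^*-f(x^*),p-x^*\rangle\ge0,\qquad p\in C.$$

*Proof.* The inequality characterizes the equilibrium of (3.2). The run is bounded, by (3.7) applied to a tail. The meshes of its tails tend to zero. Apply Theorem 3.2 to these tails with $a=x^*$ and $\tau=\infty$. □

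We now turn to Q2. For the rest of this section, $T:K\to K$ is nonexpansive and has a fixed point.

The idea is to treat the phase of an oscillation as a new variable, as is customary in averaging theory. Almost periodic orbits then become fixed points in a larger Hilbert space, where Corollary 3.3 applies. Put
$$\tilde K=\{y\in L^2(G;H):y(g)\in K\text{ a.e.}\},\qquad(\tilde Ty)(g)=T\big(y(g-1)\big),\qquad\tilde F(y)=\int_GF(y)\,dm.$$
Then $\tilde K$ is closed and convex, and $\tilde T:\tilde K\to\tilde K$ is nonexpansive.

**Lemma 3.5.** *The set $\mathcal A$ is convex, and $a\mapsto\hat a$ is an affine isometry of $\mathcal A$ onto $Fix(\tilde T)$.*

*Proof.* Haar measure has full support. Hence the continuous elements of $Fix(\tilde T)$ are exactly the maps $\hat a$ with $a\in\mathcal A$. They form a convex set, because $Fix(\tilde T)$ is convex. Evaluation at $0$ shows that $\mathcal A$ is convex and that $a\mapsto\hat a$ is affine. By Lemma 2.6(i), this map is an isometry with closed range.

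Let $y\in Fix(\tilde T)$. The set $Fix(\tilde T)$ is closed, convex and invariant under translations of $G$. It therefore contains the convolution $\psi*y$ for every continuous probability density $\psi$ on $G$. These convolutions are continuous, and they converge to $y$ in $L^2$ as the support of $\psi$ shrinks to $0$. Thus $y$ belongs to the range. □

Since $\bar F(a)=\tilde F(\hat a)$, the function $\bar F$ is convex and lower semicontinuous. It is proper if $Fix(T)$ meets $\operatorname{dom}F$. In that case let $\bar S(t)$ be its gradient flow.

**Theorem 3.6.** *Let $T:K\to K$ be nonexpansive, with $Fix(T)\cap\operatorname{dom}F\ne\emptyset$. Suppose that $\{T^nx\}$ is a relatively compact subset of $\overline{\operatorname{dom}F}$ and that $\pi x\in\overline{\operatorname{dom}\bar F}$. Then, for every $\tau>0$,*
$$\sup_{0<t\le\tau}\big\|(T\circ J_{t/n})^nx-T^n\bar S(t)\pi x\big\|\to0.\tag{3.9}$$
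*Both domain conditions hold automatically if $F$ is finite and continuous on $K$.*

*Proof.* Put $a=\pi x$, $u_t=\bar S(t)a$ and $U_\lambda=T\circ J_\lambda$.

The isometry of Lemma 3.5 carries $\bar F$ to $\tilde F+\iota_{Fix(\tilde T)}$. The resolvent of $\bar F$ at a point of $\mathcal A$ is defined by a minimization within $\mathcal A$. Hence the isometry intertwines the resolvents of the two functions, and so it intertwines their flows.

By Lemma 2.4,
$$\big((\tilde T\circ J^{\tilde F}_\lambda)^n\hat a\big)(g+n)=U_\lambda^n\hat a(g).$$
Also $\hat u_t(g+n)=T^n\hat u_t(g)$. Corollary 3.3, applied in $L^2(G;H)$, therefore shows that
$$\phi_{n,t}(g)=\big\|U_{t/n}^n\hat a(g)-T^n\hat u_t(g)\big\|$$
tends to zero in $L^2(G)$, uniformly for $0<t\le\tau$.

To obtain convergence at $g=0$, note that nonexpansiveness gives
$$|\phi_{n,t}(g)-\phi_{n,t}(0)|\le\|\hat a(g)-a\|+\|\hat u_t(g)-u_t\|.$$
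By Lemma 2.6(i), the family $\{\hat u_t:0\le t\le\tau\}$ is compact in the uniform norm, and hence equicontinuous. Given $\varepsilon>0$, the right side is thus at most $\varepsilon$ on a neighborhood $N$ of $0$ that does not depend on $n$ or $t$. Since $m(N)>0$,
$$\phi_{n,t}(0)\le\varepsilon+m(N)^{-1/2}\|\phi_{n,t}\|_{L^2}.$$
This proves (3.9) with $a$ in place of $x$.

The orbits of $x$ and $a$ both lie in $\overline{\operatorname{dom}F}$. For fixed $k$, Lemma 2.2 and induction give $U_\lambda^kx\to T^kx$ and $U_\lambda^ka\to T^ka$ as $\lambda\to0$. Since $U_\lambda$ is nonexpansive,
$$\limsup_{n\to\infty}\sup_{0<t\le\tau}\|U_{t/n}^nx-U_{t/n}^na\|\le\|T^kx-T^ka\|.$$
The right side tends to zero as $k\to\infty$. □

The compactness assumption is exactly what is needed, at each individual starting point.

**Theorem 3.7.** *Let $T:K\to K$ be nonexpansive, $p\in Fix(T)$ and $x\in K$. The following are equivalent.*

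(a) *The orbit $\{T^nx\}$ is relatively compact.*

(b) *For each continuous convex $F:K\to\mathbb R$ there is $y\in K$ with $\|(T\circ J^F_{1/n})^nx-T^ny\|\to0$.*

(c) *For each closed affine subspace $L$ containing $p$, the real sequence $\|(T\circ J^F_{1/n})^nx-p\|$ converges, where $F=\frac14d(\cdot,L)^2$ on $K$.*

*Proof.* Theorem 3.6 shows that (a) implies (b). Since $\|T^ny-p\|$ is nonincreasing, (b) implies (c).

Assume that (a) fails. We construct a subspace $L$ for which (c) fails. Translate so that $p=0$, and put $o_k=T^kx$ and $R=\|x\|$. The norms $\|o_k\|$ decrease to a limit $\rho$.

**Step 1. The orbit stays away from finite-dimensional subspaces on average.** There is $\varepsilon>0$ such that infinitely many points of the orbit have mutual distances greater than $4\varepsilon$. For $y\in H$, we claim that
$$E=\{k:\|o_k-y\|\le\varepsilon\}$$
has density zero.

We may suppose that $E$ contains some $k_0$. Nonexpansiveness gives $\|o_{k+l}-o_{k_0+l}\|\le2\varepsilon$ for $k\in E$ and $l\ge0$. Choose $l_1,l_2,\dots\ge0$ such that the points $o_{k_0+l_i}$ have mutual distances greater than $4\varepsilon$. The translates $E+l_i$ are then pairwise disjoint. Hence the upper density of $E$ is at most $1/q$ for every integer $q\geq1$, which proves the claim.

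Let $Y$ be a finite-dimensional subspace. The points of norm at most $R$ that lie within $\varepsilon/2$ of $Y$ are covered by finitely many balls of radius $\varepsilon$. With $\kappa=\varepsilon^2/8$, the claim gives
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}d(o_k,Y)^2\ge2\kappa.\tag{3.10}$$

**Step 2. Construction of $L$.** We use a gliding hump argument. Let $(e_i)_{i\ge1}$ be an orthonormal basis of the closed span of the orbit, and put
$$\gamma_n(i)=\frac1n\sum_{k<n}\langle o_k,e_i\rangle^2.$$
Along a subsequence, $\gamma_n(i)\to\gamma(i)$ for every $i$, and $\sum_i\gamma(i)\le R^2$.

Choose $0<\eta<\kappa$ with $R\sqrt{2\eta}<\kappa/8$, and then $i_0$ with $\sum_{i>i_0}\gamma(i)<\eta$. By (3.10), we can recursively choose increasing integers $n_j$ from the subsequence, and increasing integers $i_j$, such that
$$\sum_{i_0<i\le i_{j-1}}\gamma_{n_j}(i)<\eta,\qquad\sum_{i>i_{j-1}}\gamma_{n_j}(i)>\kappa+\eta,\qquad\sum_{i>i_j}\gamma_{n_j}(i)<\eta.$$
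At stage $j$, the first two inequalities determine $n_j$ and the third determines $i_j$.

Let $P$ be the orthogonal projection onto the closed span of $\{e_i:i_{j-1}<i\le i_j,\ j\text{ odd}\}$, and let $L=\ker P$. Then $\beta_n=\frac1n\sum_{k<n}\|Po_k\|^2$ satisfies
$$\beta_{n_j}>\kappa\quad(j\text{ odd}),\qquad\beta_{n_j}<2\eta\quad(j\text{ even}).\tag{3.11}$$

**Step 3. Two different limits.** Here $F(y)=\frac14\|Py\|^2$ on $K$. For $y\in K$ we have $\frac12Py\in\partial F(y)$, so $\|J_\lambda y-y\|\le\frac\lambda2\|Py\|$.

Fix $n$, and write $x_k=(T\circ J_{1/n})^kx$ and $z_k=J_{1/n}x_k$. Then
$$\|x_{k+1}-o_{k+1}\|\le\|z_k-o_k\|\le\|x_k-o_k\|+\frac1{2n}\|Po_k\|.$$
By summation and the Cauchy–Schwarz inequality,
$$\|x_n-o_n\|\le\tfrac12\sqrt{\beta_n},\qquad\|z_k-o_k\|\le\tfrac12\sqrt{\beta_n}\quad(k<n),\qquad\|x_l-o_l\|\le\frac{lR}{2n}.\tag{3.12}$$
For $n=n_j$ with $j$ even, it follows that
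$$\|x_n\|^2\ge\rho^2-R\sqrt{2\eta}.\tag{3.13}$$

On the other hand, (2.2) with $p=0$ gives $\|x_{k+1}\|^2\le\|x_k\|^2-\frac1{2n}\|Pz_k\|^2$. By (3.12), $\|Pz_k\|^2\ge\frac12\|Po_k\|^2-\frac14\beta_n$. Summing from a fixed $l$ to $n-1$, we get
$$\|x_n\|^2\le\|x_l\|^2-\frac{\beta_n}8+\frac{lR^2}{4n}.$$
Let $n=n_j\to\infty$ through odd $j$, and then let $l\to\infty$. By (3.11) and (3.12), the upper limit of $\|x_n\|^2$ along odd $j$ is at most $\rho^2-\kappa/8$. This is smaller than the bound in (3.13), so (c) fails. □

**Remark 3.8.** If $T$ is averaged, (a) is equivalent to strong convergence of $\{T^nx\}$. For a resolvent $T$, this is the strong convergence question for the proximal point algorithm. It was answered negatively by Güler [12]; see [2] for a constant parameter. By Theorem 3.7, each counterexample with a constant parameter also violates (b) and (c).

## 4 Application

We apply the results to the split feasibility problem and to minimization over a network.

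Let $Q$ be a closed convex subset of a Hilbert space $H_2$, and let $A:H\to H_2$ be a nonzero bounded linear operator. Put $\Gamma=\{x\in K:Ax\in Q\}$, and for $0<\gamma<2/\|A\|^2$ let
$$T=P_K\big(I-\gamma A^*(I-P_Q)A\big).$$
This mapping is averaged, and $Fix(T)=\Gamma$ when $\Gamma\neq\emptyset$ (see [8]).

**Theorem 4.1.** *Suppose $\Gamma\cap\operatorname{dom}F\ne\emptyset$, and let $S$ be the gradient flow of $F+\iota_\Gamma$. For $t>0$ and $x\in\overline{\Gamma\cap\operatorname{dom}F}$, we have $(T\circ J_{t/n})^nx\to S(t)x$ strongly. If $\dim H<\infty$ and $F$ is finite and continuous on $K$, then for every $x\in K$ these products converge to $S(t)q$, where $q=\lim_kT^kx$.*

*Proof.* The first assertion is Corollary 3.3. In finite dimensions, the iterates of the averaged mapping $T$ converge to some $q\in\Gamma$, and $\pi x=\pi q=q$. By Theorem 3.6, the products starting at $x$ and at $q$ are asymptotic. Apply the first assertion to $q$. □

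**Theorem 4.2.** *Let $(w_{ij})$ be an irreducible doubly stochastic $m\times m$ matrix, possibly periodic. Let $F_1,\dots,F_m$ be proper lower semicontinuous convex functions on $H$, and let $x\in\overline{\bigcap_i\operatorname{dom}F_i}$. For $t>0$ and $n\ge1$, define*
$$x_i^0=x,\qquad x_i^{k+1}=\sum_jw_{ij}J^{F_j}_{t/n}x_j^k.$$
*As $n\to\infty$, each $x_i^n$ converges strongly to the value at time $t$ of the gradient curve of $\frac1m\sum_jF_j$ starting at $x$.*

*Proof.* The matrix acts nonexpansively on $H^m$, and its fixed point set is the diagonal. Apply Corollary 3.3 to $F(x_1,\dots,x_m)=\sum_jF_j(x_j)$. Squared distances on the diagonal are multiplied by $m$, which produces the factor $1/m$. □

We add three remarks on the scope of the results.

(1) Theorem 1.2 is the case of a cyclic permutation matrix in Theorem 4.2, with $mt$ and $mn$ in place of $t$ and $n$.

(2) The restrictions on the parameters in (H1) and (H2) cannot be dropped. Let $H=\mathbb C$, viewed as a real space, and let $F(z)=-\operatorname{Re}z$, $\mu=0$ and $x_0=0$.

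- The mapping $Tz=\{iz,-iz\}$ satisfies the conditions on $T$ in (H1). With $\theta_n=0$, constant step $h$ and alternating selections, $x_{2k}=kh(1-i)$.
- For $Tz=-z$, $\theta_n=0$ and alternating steps $h,2h$, we get $x_{2k}=-kh$.

In both cases the constrained flow stays at $0$, while the iterates drift away at a speed independent of $h$.

(3) The results give no rate of convergence. Theorems 3.6 and 3.7 concern single-valued nonexpansive mappings only.

We finish with two examples. The first illustrates averaging. The second shows that weak convergence can fail at a noncompact orbit, even for linear $F$.

**Example 4.3.** Let $T$ be a rotation of $\mathbb R^2$ of infinite order, and let $F(x_1,x_2)=|x_1|$. Every point is almost periodic. We have $\bar F(x)=c\|x\|$, where $c$ is the mean value of $|\cos|$. For $x\neq0$, Theorem 3.6 gives
$$T^{-n}(T\circ J_{t/n})^nx\to\max\{0,\,1-ct/\|x\|\}\,x.$$

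**Example 4.4.** Let $K=H=\mathbb R\oplus\ell^2$. Let $(e_k)_{k\ge0}$ be the standard basis of $\ell^2$, and let $U$ be the right shift. Let $P$ be the projection onto the coordinates in $\Lambda=\{1,2,4,8,\dots\}$. Put
$$E=\{(s,w):s+\|Pw\|\le1\},\qquad T(s,w)=P_E(s,Uw),\qquad F(s,w)=-s.$$
Then $T$ is nonexpansive, and the orbit of $x=(0,e_0)$ converges weakly to the fixed point $0$.

Fix $0<t\le1$ and $h=t/n$. By induction, $(T\circ J_h)^kx=(s_k,r_ke_k)$ for $k\le n$, with $s_k\le kh$, $r_k\ge0$ and $s_k+r_k\ge1$. Indeed, a step arriving at an index outside $\Lambda$ adds $h$ to $s$. A step arriving at an index in $\Lambda$ adds $h$ to $s$ and then subtracts $(s_k+h+r_k-1)/2$ from both $s$ and $r$.

Thus $s-r$ increases by $h$ at every step. The sum $s+r$ increases by $h$ outside $\Lambda$ and is reset to $1$ on $\Lambda$. For $2^j\le n<2^{j+1}$, this gives
$$s_n=t\Big(1-\frac{2^{j-1}}n\Big).$$
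Hence $(T\circ J_{t/n})^nx$ has both $(t/2,0)$ and $(3t/4,0)$ as weak cluster points.

**Remark 4.5.** An admissible choice in Corollary 3.4 is $\mu=1$, $\theta_n=\frac12$, $\lambda_n=\frac2{n+2}$ and $\alpha_n=\frac1{n+2}$.
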